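# The Round Complexity of Nonconvex Problems with Private Inequality Constraints over Time-Varying Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact penalties let a network handle inequality constraints without exchanging a dual variable for each of them. We determine how many communication rounds are needed when messages are too short to describe all the constraints. A smooth nonconvex sum is minimized over a convex subset of the unit ball of $\mathbb R^d$, subject to $p$ smooth convex constraints with a fixed Slater margin. The goal is a projected-gradient residual of at most $\varepsilon$. The $N$ agents have unlimited local computation, memory and randomness, but each sends only $b$ bits per round, and information takes $\Theta(D)$ rounds to cross the network. Suppose that $b$ exceeds a fixed polynomial in $N,D,d,1/\varepsilon$ and that $d\ge2\varepsilon^{-11}\ln b$. If all agents know the constraints, the optimal number of rounds is $\Theta(D\varepsilon^{-2})$. If each constraint is known to one agent and $p\ge b^2$, it is
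$$\Theta\Big(D\min\Big\{\varepsilon^{-3},\ \varepsilon^{-8/3}(\ln p/\ln b)^{1/3}\Big\}\Big).$$
No logarithmic factors are hidden. The lower bounds hold for all randomized protocols, even when the constraints are affine.

## 1. Introduction

In multiagent optimization the data of a problem are spread over a network, and communication is often scarcer than computation. For convex problems, constraints have been handled by local projections [2] and by primal-dual consensus [3]. For nonconvex costs, successive convex approximation with gradient tracking was developed in [4, 5]. Li, Gu, Wu and Wu [1] combined this approach with the exact penalty $\max\{0,g_1,\dots,g_p\}$, in order to avoid the growth in dimension caused by $p$ dual variables. They study asymptotic convergence when every agent knows every constraint. Exact penalties with linearized constraints and stochastic costs are treated in [6].

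Two questions arise from [1]. First, its agents may use arbitrary convex surrogates and solve their subproblems exactly. Can such local work save communication? Second, the number of constraints matters most when they belong to different agents. What does it then cost to keep messages small compared with $p$?

The standard lower bounds on rounds [7–10] do not answer these questions. Apart from a one-round bound in [7], they restrict the vectors that an agent may compute, for example to spans of gradients or proximal points. An agent that knows its own functions can ignore such restrictions. Bounds for unrestricted protocols are known for convex optimization and linear programming [11–13], where they concern total bits or problems of low dimension.

This paper makes two contributions. Both concern normalized problems satisfying Slater's condition, with stationarity measured by the residual used in [1].

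(i) We prove lower bounds for arbitrary randomized protocols in sufficiently high dimension. With shared constraints, $\Omega(D\varepsilon^{-2})$ rounds are necessary. With $p\ge bD\varepsilon^{-25}$ private affine constraints, $\Omega(D\varepsilon^{-8/3})$ rounds are necessary, and the bound grows with $\ln p$ until it reaches $\Omega(D\varepsilon^{-3})$.

(ii) We give an exact penalty method that attains these bounds up to constant factors, in the range of parameters stated in the abstract. To our knowledge, these are the first tight round bounds for distributed nonconvex optimization that place no restriction on local computation.

The closest earlier results concern oracle models. The exponent $3$ occurs for convex-composite problems [14] and nonconvex-concave minimax problems [15]. The exponent $2/3$ occurs for matrix games accessed through matrix-vector products [16–18]. Oracle lower bounds do not apply to agents that hold their data explicitly.

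Our algorithm adapts known tools: Gaussian smoothing and ball acceleration [19, 20], reweighted Gaussian samples [21], and level cuts [22]. The lower bound is the main new part. It borrows a product gate from the smooth chain of [23]. Its communication problem is related to pointer chasing [24] and to the encoding of pointers by set intersections [25], and we analyze it with the likelihood-ratio technique of [26].

Section 2 describes the model, and Section 3 develops the algorithm. Section 4 states the results, Section 5 constructs the hard instances, and Section 6 concludes. Proofs are in the Appendix.

## 2. Problem Statement and Preparations

### 2.1. Problem Statement

We consider
$$\min_{x\in\mathcal K}\ F(x):=\sum_{i=1}^Nf_i(x)\qquad\text{s.t.}\quad g_j(x)\le0,\quad j=1,\dots,p,\tag{1}$$
with feasible set $\mathcal X$. The set $\mathcal K$ is public, and $f_i$ is known only to agent $i$. The constraints are *shared* if all agents know them, and *private* if each is known to one agent. Instances with fewer than $p$ constraints are allowed.

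The norm is Euclidean and $\Pi_S$ denotes projection onto $S$. The letters $c,C$ denote positive absolute constants, and $\varepsilon$ is at most a sufficiently small absolute constant.

### 2.2. Assumption and Definitions

**Assumption 1.**

(A1) $\mathcal K$ is a closed convex subset of the unit ball of $\mathbb R^d$.

(A2) On $\mathcal K$, the gradients of $F$, of each $f_i$ and of each $g_j$ are $1$-Lipschitz and have norm at most $1$.

(A3) Each $g_j$ is convex, and a public point $x^\circ\in\mathcal K$ satisfies $g_j(x^\circ)\le-1/8$ for all $j$.

**Definition 2 (network).** A network is a sequence of directed graphs on the agents, one for each round, fixed in advance. A *journey* is a directed walk whose edges are used in strictly increasing rounds. Its duration is the number of rounds from its first edge to its last, inclusive.

The network has *flooding time at most $D$* if every $D$ consecutive rounds contain a journey from each agent to each other agent. It has *delay at least $D$* if there are two agents such that every journey from either one to the other has duration at least $D$.

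A static undirected graph of diameter $D$ has both properties. The $B$-strong connectivity assumed in [1] gives flooding time at most $NB$. A path whose links are present only in every $B$th round is $B$-strongly connected and has delay at least $(N-2)B+1$.

**Definition 3 (protocol).** In each round, each agent broadcasts $b$ bits to its out-neighbors. Messages and outputs are arbitrary functions of the agent's index, its data, the messages it has received, and public or private randomness. The parameters $N,D,d,p,b,\varepsilon$ are public.

**Definition 4 (stationarity).** A point $x\in\mathcal K$ is *$\varepsilon$-stationary* if
$$\|\widehat x-x\|\le\varepsilon,\qquad\widehat x:=\Pi_{\mathcal X}(x-\nabla F(x)).\tag{2}$$
A protocol *solves* (1) if, on every instance satisfying Assumption 1, all agents output $\varepsilon$-stationary points with probability at least $2/3$.

The point $\widehat x$ is the best response of [1] for the linearized surrogate with unit proximal weight. Thus (2) is the residual that appears in [1, Lemma 6].

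## 3. Development of Algorithm

A *phase* consists of $D$ rounds, where $D$ bounds the flooding time. At the end of each phase all agents hold the same transmitted data, so they compute the same iterates.

### 3.1. Exact Penalty and Local Approximation

Put $h=\max\{0,g_1,\dots,g_p\}$, $F_c=F+32h$, $R=\varepsilon/1000$ and $\delta=\varepsilon/600$. At the current point $x$, define
$$\mathcal M(z)=\langle\nabla F(x),z-x\rangle+32\max_j\big\{0,\ g_j(x)+\langle\nabla g_j(x),z-x\rangle\big\}-32h(x).\tag{3}$$

We round the data of this model as follows. Each $\nabla f_i(x)$ is rounded to accuracy $\varepsilon^2/N$. Each $\nabla g_j(x)$ is rounded toward zero to accuracy $\varepsilon^2$. Each value $\max\{g_j(x),-1\}$ is rounded to accuracy $\varepsilon^3$. Every rounded item takes $O(d\ln(Nd/\varepsilon))$ bits.

Let $\mathcal M'$ be (3) computed from the rounded data. On the ball $\|z-x\|\le R$, clipping at $-1$ has no effect, and $|\mathcal M'-\mathcal M|\le R\varepsilon/100$. Set
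$$Z=\{w:\|w\|\le1,\ x+Rw\in\mathcal K\},\qquad\psi(w)=\frac{\mathcal M'(x+Rw)}{34R}.\tag{4}$$
Then $\psi(0)=0$, and $\psi$ is a maximum of $p+1$ affine *pieces* whose slopes have norm at most $1$. In one phase the agents flood their rounded cost gradients and their largest rounded constraint values. After that, one piece is public and each other piece is known to the owner of its constraint.

### 3.2. Local Models

Fix $\theta\in(0,1]$ and $\rho>0$, and put $\eta=\theta\delta$. Let $\widetilde\psi$ be convex with $\psi\le\widetilde\psi\le\psi+\delta$.

A *local model at $y\in Z$* is common data from which the agents can answer successive queries $u\in Z$ with $\|u-y\|\le\rho$, without communicating. The answer is an affine function $A_u$, with slope of norm at most $2$, such that
$$A_u\le\widetilde\psi+\eta\ \text{ on }Z,\qquad A_u(u)\ge\widetilde\psi(u)-\eta.\tag{5}$$

### 3.3. Consensus Update

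We use two ways of building a local model in one phase.

*Envelope update.* Let $\psi_i$ be the maximum of the pieces known to agent $i$. Let $\psi_i^{\rm env}$ be its Moreau envelope with parameter $2\delta$. Take
$$\widetilde\psi=\delta+\max_i\psi_i^{\rm env},\qquad\theta=\delta,\qquad\rho=\delta^{3/2}.$$
The agents flood the tangent planes of $\delta+\psi_i^{\rm env}$ at $y$, rounded to accuracy $\eta/2$ on the unit ball. The answer $A_u$ is the plane that is largest at $u$.

*Sampling update.* For a parameter $0<\sigma\le\ln(p+1)$ and a standard Gaussian vector $\zeta$, take
$$\kappa=\frac{\delta}{\sqrt{2\ln(p+1)}},\qquad\widetilde\psi(u)=\mathbb E\,\psi(u+\kappa\zeta),\qquad\rho=\kappa\sqrt\sigma,\qquad\theta=\rho^{2/3}.$$
The agents draw public samples $\zeta$. For $y$ and for each point $y+\kappa\zeta$, every agent forwards the largest piece that it has seen, breaking ties lexicographically. After one phase, everyone knows $\psi(y)$, the values $\psi(y+\kappa\zeta)$, and the slopes $a(\zeta)$ of the maximizing pieces.

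A query $u=y+\kappa\tau$ uses a fresh batch of these samples. The value of $A_u$ at $u$ and its slope are the batch averages of
$$\psi(y)+W\big(\psi(y+\kappa\zeta)-\psi(y)\big)\quad\text{and}\quad Wa(\zeta),\qquad W=e^{\langle\tau,\zeta\rangle-\|\tau\|^2/2}.\tag{6}$$

## 4. Algorithm and Complexity Results

> **Algorithm 1: Exact penalty method with local models.**
>
> (1) Set $x=x^\circ$.
>
> (2) Form $Z$ and $\psi$. Set $w=v=0$ and $\lambda=\delta$.
>
> (3) While $\lambda>-\delta$:
>
> (a) Set $y=(1-\theta)w+\theta v$ and $Y=Z$. Build a local model at $y$.
>
> (b) While $\operatorname{dist}(y,Y)\le\rho$, query $u=\Pi_Y(y)$. If $A_u(u)\le\lambda-2\eta$, set $w=u$, decrease $\lambda$ by $\eta$, and return to (3). Otherwise replace $Y$ by $Y\cap\{A_u\le\lambda-5\eta\}$.
>
> (c) If $Y$ is empty, or if (c) has been reached more than $\theta^2/\rho^2$ times since (2), output $x$ and stop. Otherwise let $\xi$ be the unit vector along $y-\Pi_Y(y)$, and set $v=\Pi_Z(v-\rho\xi/\theta)$.
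>
> (4) Replace $x$ by $x+Rw$ and go to (2).

Two lemmas describe the outer and inner loops.

**Lemma 5.** *Suppose that Assumption 1 holds. If $x$ is not $\varepsilon$-stationary, then $\min_Z\psi\le-8\delta$. If $w\in Z$ and $\psi(w)\le-\delta$, then $F_c(x+Rw)\le F_c(x)-c\varepsilon^2$.*

**Lemma 6.** *Suppose that all answers satisfy the requirements of Section 3.2. Then Step (3) builds at most $2/\theta+\theta^2/\rho^2+2$ local models and asks at most $1+\rho^2/\eta^2$ queries of each. It either ends with $\psi(w)\le-\delta$ or stops the algorithm. It stops the algorithm only if $\min_Z\psi>-8\delta$.*

*Proof.* See Appendix (1). □

**Theorem 7 (upper bounds).** *Suppose that Assumption 1 holds and the flooding time is at most $D$. Put $\bar d=d\ln(Nd/\varepsilon)$.*

*(i) Problem (1) can be solved in $O(D\varepsilon^{-2})$ rounds if the constraints are shared and $b\ge CN\bar d$, or if they are private and $b\ge C(N+p)\bar d$.*

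*(ii) With any number of private constraints and $b\ge CN\bar d$, it can be solved in $O(D\varepsilon^{-3})$ rounds.*

*(iii) With private constraints and $b\ge b_0:=C(N+\varepsilon^{-11})\bar d$, it can be solved in*
$$O\bigg(D\varepsilon^{-8/3}\Big[1+\frac{\ln(p+1)}{1+\ln(b/b_0)}\Big]^{1/3}\bigg)\ \text{rounds}.\tag{7}$$

*Proof.* See Appendix (2). □

The main result shows that local computation cannot improve these bounds.

**Theorem 8 (lower bounds).** *Fix any network with delay at least $D$ and any $b\ge1$. Put $M=bD\varepsilon^{-25}$, and suppose that $d\ge\varepsilon^{-11}\ln M$.*

*(i) Every protocol that solves (1) needs at least $cD\varepsilon^{-2}$ rounds, even when $p=0$.*

*(ii) If the constraints are private and $p\ge M$, every protocol that solves (1) needs at least*
$$cD\min\Big\{\varepsilon^{-3},\ \varepsilon^{-8/3}\Big(\frac{\ln p}{\ln M}\Big)^{1/3}\Big\}\tag{8}$$
*rounds, even when all constraints are affine.*

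**Corollary 9.** *Let the network have flooding time at most $D$ and delay at least $D/3$, and let*
$$(CNDd/\varepsilon)^{25}\le b\le\exp(\varepsilon^{11}d/2).$$
*Under Assumption 1, the optimal number of rounds is $\Theta(D\varepsilon^{-2})$ for shared constraints. For $p\ge b^2$ private constraints it is*
$$\Theta\Big(D\min\Big\{\varepsilon^{-3},\ \varepsilon^{-8/3}(\ln p/\ln b)^{1/3}\Big\}\Big).\tag{9}$$

*Proof.* See Appendix (5). □

**Remark 10.** (1) *On surrogates.* Theorem 8(i) covers the method of [1] with finite-precision messages, for every choice of surrogates, weights and step sizes.

(2) *On message size.* By Theorems 7(i) and 8(ii), the exponent changes from $2$ to $8/3$ at $p\approx b$, up to factors polynomial in $N,D,d,1/\varepsilon$. We do not determine the complexity inside this transition. The exponents $11$ and $25$ have not been optimized.

(3) *On KKT points.* Suppose that $x\in\mathcal K$ has multipliers $\lambda_j\ge0$ with Lagrangian stationarity error at most $\varepsilon$, with $h(x)\le\varepsilon^2$, and with $\sum_j\lambda_j|g_j(x)|\le\varepsilon^2$. Convexity gives $\langle\nabla F(x),\widehat x-x\rangle\ge-\varepsilon\|\widehat x-x\|-\varepsilon^2$. By (A.1) below, $x$ is $10\varepsilon$-stationary, so the lower bounds apply to such KKT points. We make no claim for the weaker notion in which all three tolerances equal $\varepsilon$.

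## 5. Worst-Case Instances

Let Alice and Bob be the two agents in the definition of delay. All other agents have zero costs and no constraints.

### 5.1. A Hidden Path

Let $v_1,\dots,v_{k+1}$ be independent and uniform in $[n]=\{1,\dots,n\}$. For $1\le\ell\le k$, let $X_\ell$ be a list of $m$ pairs. One uniformly random position holds $E_\ell=(v_\ell,v_{\ell+1})$, and the other entries are independent and uniform in $[n]^2$. Put $X_0=E_0=v_1$. Alice receives the lists with odd index, and Bob those with even index.

The *nodes* are the elements of $[k]\times[n]$. There is also a root $o$. A pair $(j,j')$ in $X_\ell$ with $1\le\ell<k$ gives its holder an *arc* from $(\ell,j)$ to $(\ell+1,j')$. Bob also has the arc from $o$ to $(1,v_1)$. A player *lists* the endpoints of its arcs. The holder of $X_k$ also lists $(k,j)$ for every pair $(j,j')$ in $X_k$.

The input is *regular* if, in each layer, the planted coincidence is the only coincidence among listed labels. This fails with probability at most $2km^2/n$.

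For a regular input, the arcs form one *true path* $o,u_1,\dots,u_k$ with $u_\ell=(\ell,v_\ell)$, together with isolated *decoy* arcs. Both players list every true node. Every other node is unlisted by at least one player.

### 5.2. Costs and Constraints

For Theorem 8(ii), put
$$s=\min\Big\{\Big\lfloor\frac{\ln p}{\ln M}\Big\rfloor,\Big\lfloor\frac1{10^4\varepsilon}\Big\rfloor\Big\},\qquad K=\big\lfloor s^{1/3}(10^4\varepsilon)^{-2/3}\big\rfloor.$$
Then $1\le s\le K\le1/\varepsilon$ and $K\ge20$. For Theorem 8(i), put $K=2$ and use no constraints. In both cases, with an absolute constant $C_0\ge1$ chosen later, set
$$r=\frac{10^5C_0\varepsilon}{\sqrt K},\quad k=\Big\lfloor\frac1{64r^2}\Big\rfloor,\quad\omega=\frac1{4K},\quad J=\Big\lceil\frac2{\omega^2r^2}\Big\rceil,\quad m=\lceil bD\varepsilon^{-21}\rceil,\quad n=m^3.\tag{10}$$
For small $\varepsilon$ we have $4K\le k\le\varepsilon^{-3}$, $K\le J\le\varepsilon^{-5}$ and $km\le M$.

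Assign to the nodes public unit vectors $a_u\in\mathbb R^{d-1}$ with $|\langle a_u,a_w\rangle|\le1/(16J)$ for $u\ne w$. By Hoeffding's inequality, normalized random sign vectors have this property with positive probability when $d-1\ge1024J^2\ln(kn)$. The assumption on $d$ ensures this.

The variable is $(x,y)\in\mathbb R^{d-1}\times\mathbb R$, and
$$\mathcal K=\{\|x\|\le1/2,\ 0\le y\le1/2\},\qquad z_u=\langle a_u,x\rangle/r,\qquad z_o=1.$$
Define
$$Q(z)=\operatorname{sign}(z)(|z|-\omega)_+,\qquad P(z)=\begin{cases}\operatorname{dist}(z,[-\omega,\omega]\cup\{1\}),&z\le1,\\1-z,&z>1.\end{cases}$$
Both functions are $1$-Lipschitz, and $|P|\le|Q|$. Fix nondecreasing functions $\Psi,\Phi:\mathbb R\to[0,1]$ with Lipschitz derivatives such that:

- $\Psi=0$ on $(-\infty,1/2]$, $\Psi=1$ on $[3/4,\infty)$, and $\Psi'\le8$;
- $\Phi'=1$ on $[-1/4,1/4]$, $\Phi'=0$ outside $[-1/2,1/2]$, and $\Phi'\le1$.

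A player's cost is $r^2\mathcal E/C_0$, where
$$\mathcal E=-\sum_{\text{own arcs }(u,w)}\Big[\int_0^{z_w}P+\Psi(z_u)\Phi(z_w)\Big]+20\sum_{u\text{ not listed by the player}}Q(z_u)^2.\tag{11}$$
Alice adds $y/2$ to her cost. For each nonempty set $S$ of at most $s$ of its own arcs, a player has the affine constraint
$$g_S(x,y)=\frac r{4\sqrt s}\sum_{(u,w)\in S}\Big(z_u-z_w-\frac1K\Big)-\frac y2\le0.\tag{12}$$
There are at most $(km)^s\le p$ constraints. A player whose own labels collide uses the zero cost and no constraints.

The construction works as follows. The costs push true coordinates from $0$ to $1$. They pull every other coordinate toward $0$, although neither player knows which nodes are true. The constraints spread any drop from $1$ to $0$ over about $K$ nodes, which produces a residual of order $r\sqrt K$. The path can therefore have about $K/\varepsilon^2$ nodes. Enforcing this spreading takes multipliers of total size about $\varepsilon K^{3/2}/\sqrt s$, and this determines $K$.

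**Lemma 11.** *For a suitable $C_0$, every regular input gives an instance satisfying Assumption 1. At every point of $\mathcal K$, fewer than $J$ nodes have $|z_u|\ge\omega$. At every $\varepsilon$-stationary point, these nodes include one of $u_{k-K+1},\dots,u_k$.*

*Proof.* See Appendix (3). □

**Lemma 12.** *Suppose that Alice and Bob run a deterministic protocol with $t\le k$ simultaneous exchanges of $\beta$-bit messages, and that*
$$m\ge10^8k^5\big(\beta+1+\ln(100k)\big).$$
*Then the joint law of the transcript and $v=(v_1,\dots,v_{k+1})$ is within total variation distance $0.04$ of a law under which $(v_{t+2},\dots,v_{k+1})$ is uniform and independent of the transcript.*

*Proof.* See Appendix (4). □

## 6. Conclusions

Under the conditions of Corollary 9, we have determined the round complexity of problem (1) up to constant factors. Shared constraints do not increase its order. Private constraints that are too numerous to transmit cost an additional factor between $\varepsilon^{-2/3}$ and $\varepsilon^{-1}$, whatever the agents compute locally. An exact penalty method attains this cost. It remains open whether the exponent $8/3$ can be attained with one vector per message, and what the complexity is in low dimension.

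## Appendix

### (1) Proofs of Lemmas 5 and 6

*Lemma 5.* Move from $x$ toward $x^\circ$ by the fraction $h(x)/(h(x)+1/8)$. By convexity, the resulting point $x'$ is feasible, and $\|x'-x\|\le\min\{2,16h(x)\}$. The point $\widehat x$ minimizes $\langle\nabla F(x),z-x\rangle+\frac12\|z-x\|^2$ over $\mathcal X$. Comparison with $x'$ gives
$$\langle\nabla F(x),\widehat x-x\rangle+\tfrac12\|\widehat x-x\|^2\le2\|x'-x\|\le32h(x).\tag{A.1}$$
The linearized constraints are nonpositive at $\widehat x$, so $\mathcal M(\widehat x)\le-\frac12\|\widehat x-x\|^2$.

Suppose that $\|\widehat x-x\|>\varepsilon$. Since $\mathcal M$ is convex and $\mathcal M(x)=0$, the point at distance $R$ from $x$ toward $\widehat x$ has $\mathcal M\le-R\varepsilon/2$. Hence $\min_Z\psi\le-0.49\varepsilon/34\le-8\delta$.

If $\psi(w)\le-\delta$, smoothness gives
$$F_c(x+Rw)-F_c(x)\le-34R\delta+\frac{R\varepsilon}{100}+\frac{33}2R^2\le-0.03R\varepsilon.\qquad\square$$

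*Lemma 6.* By (5), the inequality $\widetilde\psi(w)\le\lambda$ is preserved. The level $\lambda$ decreases at most $\lceil2/\theta\rceil$ times, and $\psi(w)\le-\delta$ when the loop ends. Step (c) is reached at most $\theta^2/\rho^2+1$ times. This bounds the number of models.

A cut in Step (b) is violated at $u$ by more than $3\eta$. The next projection $u'$ therefore satisfies $\|u'-u\|\ge\eta$, and so
$$\|u'-y\|^2\ge\|u-y\|^2+\eta^2.$$
This bounds the number of queries.

Now let $w^*\in Z$ satisfy $\psi(w^*)\le-8\delta$, and put $w_\theta=(1-\theta)w+\theta w^*$. While $\lambda>-\delta$, convexity gives $\widetilde\psi(w_\theta)\le\lambda-6\eta$. Thus $w_\theta$ survives every cut, and $Y$ is nonempty. In Step (c),
$$\theta\langle\xi,v-w^*\rangle=\langle\xi,y-w_\theta\rangle\ge\operatorname{dist}(y,Y)>\rho.$$
The update of $v$ therefore lowers $\|v-w^*\|^2$ by at least $\rho^2/\theta^2$. This quantity starts at no more than $1$. So Step (c) is reached at most $\theta^2/\rho^2$ times, and the algorithm does not stop. □

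### (2) Proof of Theorem 7

We have $F_c(x^\circ)-\min_{\mathcal K}F_c\le2$. By Lemmas 5 and 6, if all answers are valid, there are $O(\varepsilon^{-2})$ outer iterations and the output is $\varepsilon$-stationary.

(i) After one phase every agent knows $\psi$ and minimizes it locally. The agents take a step if the minimum is at most $-\delta$, and stop otherwise.

(ii) Use the envelope update. Since $\psi_i$ is convex and $1$-Lipschitz, we have $\psi_i-\delta\le\psi_i^{\rm env}\le\psi_i$, and $\nabla\psi_i^{\rm env}$ is $1/(2\delta)$-Lipschitz. Within distance $\rho$ of $y$, the tangent plane has error at most $\rho^2/(4\delta)=\eta/4$. Hence (5) holds, and Step (3) takes $O(1/\delta)$ phases.

(iii) Put $\sigma=\min\{\ln(p+1),1+\ln(b/b_0)\}$. If the sampling update has $\theta<\delta$, part (ii) already gives (7). So assume $\theta\ge\delta$. Note that $\rho\le\delta$.

For $p+1$ vectors $a_j$ of norm at most $1$, the standard Gaussian maximal inequalities are
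$$\mathbb E\max_j\langle a_j,\zeta\rangle\le\sqrt{2\ln(p+1)},\qquad\mathbb E\max_j\langle a_j,\zeta\rangle^2\le C\ln(p+1).$$
The first, together with Jensen's inequality, gives $\psi\le\widetilde\psi\le\psi+\delta$.

For any function $G$ for which the expectations exist,
$$\mathbb E[WG(\zeta)]=\mathbb EG(\zeta+\tau),\qquad\mathbb E[W^2G(\zeta)]=e^{\|\tau\|^2}\mathbb EG(\zeta+2\tau).$$
Hence the means in (6) are $\widetilde\psi(u)$ and a subgradient of $\widetilde\psi$ at $u$. Since $\|\tau\|^2\le\sigma$, the second maximal inequality shows that both variances are at most $Ce^\sigma$.

Each query is independent of its fresh batch. For batch size $m'$, Chebyshev's inequality shows that both errors are at most $\eta/3$, except with probability $Ce^\sigma/(m'\eta^2)$. Such an answer is valid, because $Z$ has diameter at most $2$.

We have $\eta\ge\delta^2$. Each model receives $O(\varepsilon^{-2})$ queries, and there are $O(\varepsilon^{-5})$ queries in total; the algorithm aborts if a count exceeds its bound. With $m'=\lceil Ce^\sigma\varepsilon^{-9}\rceil$, all answers are valid with probability at least $2/3$.

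A message carries $O(e^\sigma\varepsilon^{-11})$ rounded pieces. These fit into $b$ bits if the constant in $b_0$ is large enough. Each outer iteration takes $O(\rho^{-2/3})$ phases, which gives (7). □

### (3) Proof of Lemma 11

*Step 1: sparsity and admissibility.* By Gershgorin's theorem,
$$\text{the Gram matrix of at most }8J\text{ distinct vectors }a_u\text{ has spectrum in }[1/2,3/2].\tag{A.2}$$
Call a node *large* if $|z_u|\ge\omega$. If $J$ nodes were large, (A.2) would give $J\omega^2r^2\le\frac32\|x\|^2$, contrary to (10).

The terms of (11) involve disjoint sets of at most two nodes. Their gradients in $z$ are Lipschitz with an absolute constant. Apart from the root term, a term has zero gradient unless it involves a large node.

Given two points of $\mathcal K$, fewer than $8J$ nodes therefore occur in terms whose gradient is nonzero at either point. Applying (A.2) twice shows that each cost has a $(C/C_0)$-Lipschitz gradient. Choose $C_0$ to make this constant at most $1/4$. At $x=0$ the $x$-gradients have norm at most $r$, so the costs and their sum satisfy (A2).

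A player's arcs are disjoint, so (A.2) also gives $\|\nabla g_S\|\le1$. Finally, $g_S(0,1/2)\le r/4-1/4\le-1/8$. Thus Assumption 1 holds.

*Step 2: the optimality system.* Let $(x,y)$ be $\varepsilon$-stationary, and let $(\widehat x,\widehat y)$ be its best response. Until Step 7, all coordinates $z_u$ are evaluated at $\widehat x$.

By the projection inequality and smoothness, $-\nabla F(\widehat x,\widehat y)$ is within $2\varepsilon$ of the normal cone of $\mathcal X$ at $(\widehat x,\widehat y)$. Slater's condition gives multipliers $\lambda_S\ge0$ for (12) and $\nu\ge0$ for the ball, with exact complementarity. Define the *force* at a node and the *tension* of an arc by
$$q_u=-\frac{\partial(\mathcal E_{\rm Alice}+\mathcal E_{\rm Bob})}{\partial z_u},\qquad t_{uw}=\frac{C_0}{4r\sqrt s}\sum_{S\ni(u,w)}\lambda_S.$$
When there are no constraints, all tensions are zero. Put $e_u=q_u+t_{\rm in}(u)-t_{\rm out}(u)$, where a missing arc has zero tension. Then
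$$\Big\|\frac r{C_0}\sum_ue_ua_u-\nu\widehat x\Big\|\le2\varepsilon.\tag{A.3}$$

We also have
$$t_{uw}>0\ \Longrightarrow\ z_u-z_w\ge1/K.\tag{A.4}$$
For a tight singleton this follows from $\widehat y\ge0$. For a larger tight set, deleting an arc with a negative term would give a violated constraint.

It follows that $e$ is supported on the large nodes, their neighbors and $u_1$. Hence (A.2) applies to its support.

*Step 3: tensions are controlled by $e$.* Cut the true path at every arc of zero tension, and call the resulting sets of nodes *blocks*. Let $t_0$ be the tension of the root arc. For a block $I$, write $\|e\|_I$ and $\|e\|_{1,I}$ for the $\ell_2$ and $\ell_1$ norms on $I$.

For a true node, put $\varsigma_u=1$ if $z_u\le1$ and $\varsigma_u=-1$ otherwise. The gate terms $\Psi\Phi$ contribute nonnegative forces, which vanish when $z_u>1$. Thus $\varsigma_uq_u=|q_u|\ge|P(z_u)|$.

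By (A.4), $\varsigma$ is nondecreasing along each block, and $\varsigma_{u_1}=1$ if $t_0>0$. Summing $\varsigma_ue_u$ over $I$ gives
$$\sum_{u\in I}|q_u|+t_0\mathbf 1_{\{u_1\in I\}}\le\|e\|_{1,I}.\tag{A.5}$$
Summing $e_u-q_u$ from any node to the end of its block now shows that every tension entering a node of $I$ is at most $2\|e\|_{1,I}$.

Let $L\ge1$ be the number of arcs with positive tension that enter nodes of $I$, including the root arc if applicable. Their $L+1$ endpoints have values at least $1/K$ apart. We claim that
$$\sum_{u\in I}|q_u|\ge\frac{L^2}{64K}.\tag{A.6}$$

Suppose first that $L\ge3$. At most $L/4+5/2$ of the values lie within $L/(16K)$ of $[-\omega,\omega]\cup\{1\}$. At least $L/4$ values remain, and this proves (A.6).

Suppose that $L\le2$, and take one of these arcs $(u,w)$. If an endpoint has $|P|\ge1/(4K)$, then (A.6) holds. Otherwise (A.4) forces $z_u>3/4$ and $|z_w|<1/4$. The gate then gives $q_w\ge1$, so (A.6) holds again.

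Since $|I|\le2L$, relations (A.5) and (A.6) imply
$$L^{3/2}\le64\sqrt2K\|e\|_I,\qquad\max_It\le2\sqrt{2L}\,\|e\|_I,\qquad\sum_It\le256K\|e\|_I^2.\tag{A.7}$$

On a decoy arc $(u,w)$,
$$q_u=\Psi'(z_u)\Phi(z_w)-40Q(z_u),\qquad q_w=P(z_w)+\Psi(z_u)\Phi'(z_w)-40Q(z_w).$$
The two gate terms vanish unless $z_u\ge1/2$. They are therefore at most $32|Q(z_u)|$ and $4|Q(z_u)|$, respectively. The second also vanishes unless $|z_w|\le1/2$. Consequently
$$z_uq_u+z_wq_w\le0.\tag{A.8}$$

If $t_{uw}>0$, multiply $e_u,e_w$ by $-\operatorname{sign}z_u,-\operatorname{sign}z_w$ and add. By (A.4), the tension contributes a nonnegative amount, and
$$|e_u|+|e_w|\ge4\big(|Q(z_u)|+|Q(z_w)|\big)\ge2/K.$$
Since $|q_u|\le72|Q(z_u)|$, we get $t_{uw}=q_u-e_u\le19(|e_u|+|e_w|)$. Hence
$$t_{uw}\le27\|e\|,\qquad t_{uw}\le19K(e_u^2+e_w^2).\tag{A.9}$$

*Step 4: $e$ is small.* Nodes on no arc have $z_uq_u\le0$, and true nodes have $z_uq_u\le|q_u|$. Using (A.4), (A.8) and (A.5), we obtain
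$$\sum_ue_uz_u\le\sum_{u\text{ true}}|q_u|+t_0\le\sqrt k\,\|e\|.$$
Put $A=r\|e\|/C_0$, and recall that $r\sqrt k\le1/8$. If $\nu>0$, then $\|\widehat x\|=1/2$. Taking the inner product with $\widehat x$ in (A.3) gives $\nu/4\le A/8+\varepsilon$. This also holds when $\nu=0$.

By (A.2) and (A.3),
$$A/\sqrt2\le\nu/2+2\varepsilon\le A/4+4\varepsilon.$$
Thus $A\le9\varepsilon$, and
$$\|e\|\le10^{-4}\sqrt K.\tag{A.10}$$
By (A.7) and (A.9), every block has $L\le K/8$, and over all arcs
$$\sum t\le256\cdot10^{-8}K^2,\qquad\max t\le27\cdot10^{-4}K.\tag{A.11}$$

*Step 5: in the constrained instance, $\widehat y=0$.* Suppose that $\widehat y>0$. The $y$-component of the optimality system gives $\sum_S\lambda_S\ge1-4\varepsilon$.

A tight set with $|S|<s$ contains every arc of its owner with $z_u-z_w>1/K$. Otherwise, adding such an arc would give a violated constraint. At least one such arc exists, because $\widehat y>0$. So all tight sets of size less than $s$ belonging to one player share an arc.

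Using (A.11) and $s\le K$, we get
$$\sum_S\lambda_S\le\frac{4r\sqrt s}{C_0}\Big(\frac1s\sum t+2\max t\Big)\le2400\,\frac{\varepsilon K^{3/2}}{\sqrt s}\le0.24,$$
a contradiction.

*Step 6: every true node has $z_u\ge3/8$.* In the constrained instance, the singleton constraints now show that $z$ drops by at most $1/K$ along each arc. It drops by exactly $1/K$ along arcs with positive tension.

Suppose that some true node has $z_u<3/8$. Since $z_o=1$, at least $\lfloor K/4\rfloor\ge K/5$ true nodes have values in $[3/8,5/8]$. Because $L\le K/8$, the blocks containing them have all their values in $[1/4,3/4]$, where $P\ge1/8$.

For each such block, (A.5) gives $\|e\|_I^2\ge|I|/64$. Hence $\|e\|^2\ge K/320$, which contradicts (A.10).

In the instance without constraints, $q=e$, so (A.10) gives $|q_u|<1/8$. A true node with value below $3/4$ whose predecessor has value at least $3/4$ would have
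$$q_u\ge P(z_u)+\Phi'(z_u)\ge1/8.$$
By induction from the root, all true nodes have $z_u\ge3/4$.

*Step 7: return to $x$.* By (A.2),
$$\sum_{\ell=k-K+1}^k\big(z_{u_\ell}(x)-z_{u_\ell}(\widehat x)\big)^2\le\frac{3\varepsilon^2}{2r^2}<\frac K{64}.$$
One of these $K$ nodes therefore has $z_u(x)>1/4\ge\omega$. □

### (4) Proof of Lemma 12

Pad the protocol to $k$ exchanges with empty messages. Fix a player and a transcript. Let $\mathcal R_i$ be the set of that player's inputs that produce its first $i$ messages, given the other player's first $i-1$ messages. Put
$$\alpha(i,j)=\Pr\big[\text{input}\in\mathcal R_i\ \big|\ \text{the player's own }E_\ell,\ \ell\le j\big].$$

Given $v$, the two inputs are independent, and each depends on $v$ only through the player's own $E_\ell$. The true probability of a transcript together with $v$ is therefore
$$n^{-(k+1)}\prod_{\text{players}}\alpha(k,k).$$

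Define an *ideal* law as follows. Draw $v$ uniformly. In exchange $i$, each player independently draws its message with probability $\alpha(i,i)/\alpha(i-1,i)$. It sends a fixed message if the denominator is zero. The first $i$ exchanges then depend on $v$ only through $v_1,\dots,v_{i+1}$. So the ideal law has the independence required in the lemma.

Whenever the denominators are positive, telescoping shows that the ratio of the true probability to the ideal probability is
$$\prod_{i=2}^k\varphi_i,\qquad\varphi_i=\frac{\alpha(i-1,i)}{\alpha(i-1,i-1)},\tag{A.12}$$
where $\varphi_i$ is computed for the holder of $X_i$. The corresponding factor for the other player equals $1$.

Consider the holder of $X_i$. Its set $\mathcal R_{i-1}$ is determined by its own first $i-1$ messages and the other player's first $i-2$ messages. Since it does not hold $X_{i-1}$, under the ideal law these messages involve only $v_1,\dots,v_{i-1}$. Therefore $E_i$ is uniform and independent of these messages and of the player's earlier pairs $E_\ell$.

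Fix these data and write $\alpha=\alpha(i-1,i-1)$. By Bayes' rule, $n^{-2}\varphi_i$, as a function of $E_i$, is the law of the planted pair given the earlier pairs and the event that the input lies in $\mathcal R_{i-1}$.

Before conditioning on that event, the entries of $X_i$ are independent and uniform, and the planted position is independent of the player's input. So this law is the average of the $m$ conditional marginals of $X_i$.

The conditional law of the whole list has relative entropy at most $\ln(1/\alpha)$ from the uniform law. By superadditivity and convexity, the average marginal has relative entropy at most $\ln(1/\alpha)/m$. Pinsker's inequality gives
$$\mathbb E_{E_i}(1-\varphi_i)_+\le\sqrt{\frac{\ln(1/\alpha)}{2m}}.\tag{A.13}$$

Put $\vartheta=1/(100k)$. Call an outcome *good* if every message has ideal conditional probability at least $\vartheta2^{-\beta}$ and every $\varphi_i$ is at least $1-\vartheta$. Before the first violation of these conditions,
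$$\ln(1/\alpha)\le H:=k\big(\beta+1+\ln(100k)\big).$$
By (A.13), Markov's inequality and a union bound, the ideal probability of a violation is at most
$$2k\vartheta+\frac k\vartheta\sqrt{\frac H{2m}}\le0.03.$$
On good outcomes, the ratio (A.12) is at least $(1-\vartheta)^k\ge0.99$. The total variation distance is therefore at most $0.04$. □

### (5) Proofs of Theorem 8 and Corollary 9

*Theorem 8.* Suppose that a protocol solves (1) in $T\le Dk/4$ rounds. Run it on the random instance of Section 5. An input is irregular with probability at most $2k/m<0.01$. By averaging, we can fix all randomness of the protocol so that, with probability at least $0.65$, the input is regular and Alice's output is $\varepsilon$-stationary.

Divide the rounds into consecutive groups of $D$. By the delay assumption, a message sent by Alice or Bob cannot influence a message sent by the other in the same group. All remaining agents have public data and can be simulated by both players. The two players can therefore simulate the protocol with $\lceil T/D\rceil$ simultaneous exchanges of $bD$ bits.

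In one further exchange, Alice sends the list of large nodes at her output, or an empty list if the output is outside $\mathcal K$. This gives $t\le k/4+2$ exchanges, with
$$\beta=\max\{bD,\ J\lceil\log_2(kn+1)\rceil\}.$$
By (10),
$$10^8k^5\big(\beta+1+\ln(100k)\big)\le CbD\varepsilon^{-20}\ln(1/\varepsilon)\le m,$$
so Lemma 12 applies.

By Lemma 11, with probability at least $0.65$ Alice's list contains a true node $u_\ell$ with $\ell\ge k-K+1\ge t+2$. By Lemma 12, this probability is at most $J/n+0.04<0.05$. This is a contradiction.

Hence $T>Dk/4\ge cDK\varepsilon^{-2}$. The two choices of $K$ in Section 5.2 give parts (i) and (ii). □

*Corollary 9.* Apply Theorem 8 with delay $\lceil D/3\rceil$. The assumptions give $b\le M\le b^2$ and $d\ge\varepsilon^{-11}\ln M$, so its bounds have the stated orders. They also give $b_0\le\sqrt b$, and hence $\ln(b/b_0)\ge\frac12\ln b$. Theorem 7 supplies the matching upper bounds. □
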